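\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmc}{\mathrm{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\title{Uniform Stability of the Iterative Proportional Fitting Procedure: the Sharp Exponent and Polynomial Bounds}
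\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterates of the Iterative Proportional Fitting Procedure (Sinkhorn's algorithm) are known to be Lipschitz in the marginals for the 1-Wasserstein metric, uniformly in time, with a constant of order $\rme^{17\|c\|_\infty}$, where $c$ is the cost. We show that the optimal constant is of order $\rme^{2\osc(c)}$, up to a cubic factor. When the marginals are compared in the $p$-Wasserstein metric the exact exponent is $2\osc(c)/p$, and for $p=\infty$ the bound is polynomial and dimension-free. If the unperturbed marginals have densities bounded below on convex bodies, the constant is polynomial in the inverse regularisation for every $p$, every Lipschitz cost and every perturbation.
\end{abstract}

\section{Introduction}

Given probability measures $\pi_0,\pi_1$, a cost $c_0$ and $\eps>0$, entropy-regularised Optimal Transport (OT) seeks the coupling $\PP$ of $\pi_0$ and $\pi_1$ minimising
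\[
\int c_0\,\rmd\PP+\eps\operatorname{KL}(\PP|\pi_0\otimes\pi_1).
\]
The minimiser, called the static Schr\"odinger bridge, depends on $c_0$ and $\eps$ only through $c=c_0/\eps$. Since \cite{cuturi} it is usually computed with the \emph{Iterative Proportional Fitting Procedure} (IPFP). In practice the procedure is stopped after finitely many steps, and it is run on approximations $\hat\pi_0,\hat\pi_1$ of the marginals, such as empirical measures. One therefore wants to compare the computed iterate $\hat\PP^n$ with the ideal iterate $\PP^n$, whatever the value of $n$.

For a Lipschitz cost on compact spaces with diameters $\mathfrak d_\X,\mathfrak d_\Y$, \cite{ddd} proved that
\begin{equation}\label{eq:ddd}
\sup_n\W_1(\PP^n,\hat\PP^n)\le \rme^{17\|c\|_\infty}\{1+15\Lip(c)(\mathfrak d_\X+\mathfrak d_\Y)\}\{\W_1(\pi_0,\hat\pi_0)+\W_1(\pi_1,\hat\pi_1)\}.
\end{equation}
This constant is exponentially large in $1/\eps$. We determine its true exponential growth, and show that the exponential disappears under a mild condition on $\pi_0,\pi_1$.

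Most other stability results concern the bridge rather than the iterates. Qualitative stability is due to \cite{gnb}. \cite{ccl} prove Lipschitz stability of the potentials, and \cite{dnp} and \cite{ccgt} obtain bounds polynomial in $1/\eps$ for the quadratic cost or under semiconcavity assumptions. \cite{belomestny} gives polynomial statistical bounds for the limiting potentials, using a lower bound on the mass of balls together with a stability hypothesis on the fixed point. Convergence rates with polynomial constants are also available, see \cite{dgk,gn,cdv}. However, comparing $\PP^n$ with $\hat\PP^n$ through their limits leaves an error that does not vanish with the perturbation, and so does not give an estimate of the form \eqref{eq:ddd}.

We prove that the factor $17$ in the exponent of \eqref{eq:ddd} can be replaced by $4$, and by $2$ for non-negative costs, at the price of a polynomial prefactor. Both values are optimal. More generally, we find the exact exponent when the marginals are compared in $\W_p$, for all $p\in[1,\infty]$. On connected spaces we then replace the exponential by the inverse mass of small balls under $\pi_0,\pi_1$. In dimension $d$ this gives a constant $\eps^{-2-d/p}$, up to logarithms. To our knowledge these are the first Lipschitz estimates for general Lipschitz costs which are uniform in $n$ and polynomial in $1/\eps$. The proof of \eqref{eq:ddd} relies on Birkhoff's contraction theorem, whose rate is exponentially close to one. We use energy estimates instead, and need no strict contraction.

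The idea of weakening an exponential constant by increasing $p$ comes from \citet[Theorem 3.13]{en}. They show that the bridge is $p/(p+1)$-H\"older from $\W_p$ to $\W_1$, and Lipschitz from $\W_\infty$ to $\W_1$ with a constant free of $\|c\|_\infty$. Their argument uses the optimality of the bridge among couplings of the given marginals. Our estimates are Lipschitz for every $p$ and hold for every iterate.

\section{Notation}

For a compact metric space $(\Z,d_\Z)$ we denote by $\mathfrak d_\Z$ its diameter, by $\bar{\mathrm B}(z,r)$ its closed balls, by $\rmc(\Z)$ the continuous real functions and by $\mathscr P(\Z)$ the Borel probability measures. Products carry the sum of the metrics, and a function on one factor is also regarded as a function on the product. We write $\mu(f)=\int f\,\rmd\mu$, $\osc(f)=\sup f-\inf f$, and $\Lip(f)$ for the Lipschitz constant. For $p\in[1,\infty]$, $\W_p(\mu,\nu)$ is the minimum of $\|d_\Z\|_{\mathrm L^p(\gamma)}$ over the couplings $\gamma$ of $\mu$ and $\nu$. We set $1/\infty=0$. The symbols $\wedge,\vee$ denote pointwise minimum and maximum. The letter $C$ stands for a positive \emph{absolute} constant, which may change from line to line.

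\section{Main results}

Let $\X,\Y$ be compact metric spaces and let $c:\X\times\Y\to\mathbb R$ be Lipschitz and, to avoid trivialities, non-constant. Set
\[
L=\Lip(c),\qquad \omega=\osc(c),\qquad D=\mathfrak d_\X+\mathfrak d_\Y .
\]
The IPFP sequence with marginals $\pi_0\in\mathscr P(\X)$, $\pi_1\in\mathscr P(\Y)$ starts from the probability measure $\PP^0$ proportional to $\rme^{-c}\,\pi_0\otimes\pi_1$. For $n\ge1$, $\PP^n$ minimises $\operatorname{KL}(\cdot|\PP^{n-1})$ among the measures with first marginal $\pi_0$ if $n$ is odd, and with second marginal $\pi_1$ if $n$ is even. We write $(\hat\PP^n)_{n\in\mathbb N}$ for the sequence with marginals $\hat\pi_0\in\mathscr P(\X)$, $\hat\pi_1\in\mathscr P(\Y)$, and
\[
\Delta_p=\W_p(\pi_0,\hat\pi_0)+\W_p(\pi_1,\hat\pi_1).
\]
Our first result has the same hypotheses as \eqref{eq:ddd}.

\begin{theorem}\label{thm:general}
For all $\pi_0,\pi_1,\hat\pi_0,\hat\pi_1$, all $p\in[1,\infty]$ and all $n\in\mathbb N$,
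\[
\W_1(\PP^n,\hat\PP^n)\le C(1+LD)(1+\omega)^3\,\rme^{2\omega/p}\,\Delta_p .
\]
\end{theorem}

This is optimal up to the factor $(1+\omega)^3$.

\begin{theorem}\label{thm:lower}
For any $L\ge\omega\ge4200$ there are finite spaces with $D=2$, a cost with $\min c=0$, $\max c=\omega$ and $\Lip(c)=L$, and marginals such that for all $p\in[1,\infty]$
\[
\W_1(\PP^8,\hat\PP^8)\ge C^{-1}(1+LD)\,\rme^{2\omega/p}\,\Delta_p>0 .
\]
\end{theorem}

We have $\omega\le2\|c\|_\infty$, and $\omega\le\|c\|_\infty$ if $c\ge0$. Since adding a constant to $c$ does not affect the iterates, the case $p=1$ gives the optimal values $4$ and $2$ announced above. For $p=\infty$ and $c=c_0/\eps$, the constant in Theorem~\ref{thm:general} is $O(\eps^{-4})$ on every compact space and for all marginals.

The next result removes the exponential for every $p$. Nothing is required of $\hat\pi_0,\hat\pi_1$, which may be discrete.

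\begin{theorem}\label{thm:poly}
Assume that $\X,\Y$ are connected and that $\pi_0,\pi_1$ give mass at least $m>0$ to every closed ball of radius $1/L$. Then for all $\hat\pi_0,\hat\pi_1$, all $p\in[1,\infty]$ and all $n\in\mathbb N$,
\[
\W_1(\PP^n,\hat\PP^n)\le C(1+LD)(1+\omega)\log^2(\rme/m)\,m^{-1/p}\,\Delta_p .
\]
\end{theorem}

\begin{corollary}\label{cor:euclid}
Let $\X,\Y\subset\mathbb R^d$ be convex bodies on which $\pi_0,\pi_1$ have densities bounded away from zero. Let $c=c_0/\eps$ with $c_0$ Lipschitz and $\eps\le1/2$. There is $K$, depending only on $\X,\Y,\pi_0,\pi_1,c_0$, such that for all $\hat\pi_0,\hat\pi_1$ and $p\in[1,\infty]$
\[
\sup_n\W_1(\PP^n,\hat\PP^n)\le K\eps^{-2-d/p}\log^2(1/\eps)\,\Delta_p .
\]
If $d\ge3$ and $\hat\pi_i$ is the empirical measure of $N$ independent samples from $\pi_i$, then
\[
\EE\big[\sup_n\W_1(\PP^n,\hat\PP^n)\big]\le K\eps^{-5}\log^2(1/\eps)\,N^{-1/d}.
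\]
\end{corollary}

The iterates converge in $\W_1$ to the Schr\"odinger bridge \citep{ddd}, so these upper bounds also hold for bridges. We make no claim of optimality for the limit.

\begin{remark}
A condition on the marginals is needed in Corollary~\ref{cor:euclid}, even for $c_0=|x-y|^2$ on $[0,1]^2$. Take $\pi_0=\hat\pi_0=\delta_0$, $\pi_1=\delta_1$ and $\hat\pi_1=(1-\lambda)\delta_1+\lambda\delta_0$ with $\lambda=\rme^{-1/\eps}$. Then $\Delta_1=\lambda$, whereas $\W_1(\PP^1,\hat\PP^1)\ge1/2$.
\end{remark}

\begin{remark}
The power $2+d/p$ cannot be lowered below $1+d/p$; we do not know the exact value. Let $\pi_0=\hat\pi_0=\pi_1$ be uniform on $[0,1]^d$ and let $c_0(x,y)=\|y\|\wedge\|y-(1,\dots,1)\|$. Obtain $\hat\pi_1$ by moving the mass of $\{\|y\|\le\eps\}$ to the origin, so that $\Delta_p\le\eps^{1+d/p}$. For $G(y)=\sum_i(1/2-y_i)$, symmetry gives $\pi_1(G\rme^{-c})=0$, and hence
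\[
\hat\pi_1(G\rme^{-c})\ge\frac d2\int_{\|y\|\le\eps}(1-\rme^{-\|y\|/\eps})\,\rmd\pi_1(y).
\]
The right-hand side and $\hat\pi_1(\rme^{-c})$ are both of order $\eps^d$. Thus $\W_1(\PP^1,\hat\PP^1)$ is bounded below by a positive constant depending only on $d$.
\end{remark}

\section{Proof}

There are five steps. Section~\ref{sec:reg} collects elementary properties of the potentials. Section~\ref{sec:sup} shows that consecutive iterates have a density ratio $1+O(1/n)$, uniformly in space and with a polynomial constant. In Section~\ref{sec:der} we differentiate the iterates with respect to one marginal. The derivatives of the two potentials may grow with $n$, but we show that their sum stays bounded in $\mathrm L^2(\PP^n)$. Section~\ref{sec:metric} deduces the upper bounds, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\subsection{Potentials and their regularity}\label{sec:reg}

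Let $(\Z_n,\mu_n)$ be $(\X,\pi_0)$ for odd $n$ and $(\Y,\pi_1)$ for even $n$. Define $\varphi_n\in\rmc(\Z_n)$ by
\[
\varphi_0=0,\qquad \varphi_n=-\log\int\rme^{\varphi_{n-1}-c}\,\rmd\mu_{n-1}.
\]
Each step of the IPFP replaces one marginal and keeps the conditional law. Hence the density of $\PP^n$ with respect to $\pi_0\otimes\pi_1$ is $q_n=\rme^{\varphi_n+\varphi_{n-1}-c}$ for $n\ge1$, while $q_0$ is proportional to $\rme^{-c}$. For $n\ge1$ put
\[
B_nf=\int fq_n\,\rmd\mu_{n-1},\qquad r_n=\int q_n\,\rmd\mu_n=\rme^{\varphi_{n-1}-\varphi_{n+1}}.
\]
Then $B_n:\rmc(\Z_{n-1})\to\rmc(\Z_n)$ is a Markov operator, the marginals of $\PP^n$ are $\mu_n$ and $r_n\mu_{n+1}$, and $q_{n+1}=q_n/r_n$.

On $\Z\in\{\X,\Y\}$ let $\varrho=\omega\wedge Ld_\Z$ and $\vartheta=1\wedge Ld_\Z$. We call $h:\Z\to[0,\infty)$ \emph{regular} if $h(z)\le\rme^{2\varrho(z,z')}h(z')$ for all $z,z'$. As $\tanh\varrho\le\vartheta$, a regular function satisfies
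\begin{equation}\label{eq:reg}
|h(z)-h(z')|\le\vartheta(z,z')\{h(z)+h(z')\}.
\end{equation}
We call $\mu\in\mathscr P(\Z)$ \emph{$M$-spread} if $\int\rme^{-2\varrho(z,z')}\rmd\mu(z')\ge1/M$ for all $z$. In that case $M\geq1$ and
\begin{equation}\label{eq:spread}
\|h\|_\infty\le M\mu(h)\quad\text{for every regular }h.
\end{equation}
Every probability measure is $\rme^{2\omega}$-spread. A measure giving mass at least $\rme^4/M$ to every closed ball of radius $2/L$ is $M$-spread.

\begin{proposition}\label{prop:basic}
For all $n\in\mathbb N$, $\osc(\varphi_n)\le\omega$ and $q_n$ is regular in each variable. Let $n\ge1$. If $\pi_0,\pi_1$ are $M$-spread then $q_n\le M$. In all cases,
\begin{equation}\label{eq:r}
r_{n+1}=B_n(1/r_n),\qquad 1/r_{n+1}=B_{n+2}r_n,
\end{equation}
and for every convex $\Phi:(0,\infty)\to\mathbb R$,
\begin{equation}\label{eq:mono}
\mu_{n+1}(\Phi(r_{n+2}))\le\mu_n\big(r_{n+1}\Phi(1/r_{n+1})\big)\le\mu_{n+1}(\Phi(r_n)).
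\end{equation}
\end{proposition}

\begin{proof}
Moving one argument from $z$ to $z'$ changes $c$, and hence $\varphi_n$, by at most $\varrho(z,z')$. This proves the first claim, and \eqref{eq:spread} with $B_n1=1$ gives the second. Integrating $q_{n+1}=q_n/r_n$ and $r_nq_{n+2}=q_n/r_{n+1}$ against $\mu_{n+1}$ gives \eqref{eq:r}. The function $\tilde\Phi(s)=s\Phi(1/s)$ is convex, so by Jensen's inequality
\[
\mu_n(\tilde\Phi(r_{n+1}))\le\mu_n\big(B_n[\tilde\Phi(1/r_n)]\big)=\mu_{n+1}\big(r_n\tilde\Phi(1/r_n)\big)=\mu_{n+1}(\Phi(r_n)).
\]
Replacing $(n,\Phi)$ by $(n+1,\tilde\Phi)$ gives the other inequality in \eqref{eq:mono}.
\end{proof}

\subsection{Submodularity and uniform control of the marginals}\label{sec:sup}

The usual analysis of the IPFP compares the marginal error with the decrease of the dual functional \citep{dgk,gn}. We localise this comparison to the set where $r_n$ exceeds a given level, and then iterate over levels in the manner of De Giorgi. The localisation uses the submodularity of the dual functional, a property which \cite{ls} use to obtain comparison principles. For $a\ge1$ let
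\[
I_n(a)=\mu_{n+1}((r_n-a)_+),\qquad H_a(s)=\int_0^s(1-a/t)_+\,\rmd t .
\]
By \eqref{eq:mono}, $I_{n+2}(a)\le I_n(a)\le1$.

\begin{lemma}\label{lem:level}
For all $n\ge1$ and $a\ge1$ we have $\sum_{j\ge0}\mu_{n+1}(H_a(r_{n+2j}))\le2\omega I_n(a)$.
\end{lemma}

\begin{proof}
For $w=(\alpha,\beta)\in\rmc(\Z_n)\times\rmc(\Z_{n+1})$ define the convex functional
\[
\cD(w)=\int\rme^{\beta-\alpha-c}\,\rmd(\pi_0\otimes\pi_1)+\mu_n(\alpha)-a\,\mu_{n+1}(\beta).
\]
It is submodular, that is,
\begin{equation}\label{eq:submod}
\cD(w\wedge w')+\cD(w\vee w')\le\cD(w)+\cD(w').
\end{equation}
Indeed the linear terms agree on both sides, and the exponential terms can be compared pointwise. Up to symmetry, the only non-trivial case is $\alpha\le\alpha'$, $\beta\ge\beta'$. Then $\beta'-\alpha$ and $\beta-\alpha'$ lie between $\beta'-\alpha'$ and $\beta-\alpha$ and have the same sum, so convexity of the exponential applies.

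Let $\alpha_j=-\varphi_{n+2j}+j\log a$ and $\beta_j=\varphi_{n+2j-1}+j\log a$, and set $w_{2j}=(\alpha_j,\beta_j)$, $w_{2j+1}=(\alpha_j,\beta_{j+1})$. The integrand $\rme^{\beta-\alpha-c}$ equals $q_{n+2j}$ at $w_{2j}$ and $aq_{n+2j+1}$ at $w_{2j+1}$. So the derivative of $\cD$ in $\alpha$ vanishes at $w_{2j}$, and its derivative in $\beta$ vanishes at $w_{2j+1}$. Thus $w_i$ and $w_{i+1}$ share one component, and $w_{i+1}$ minimises $\cD$ among the pairs with that component. By \eqref{eq:submod},
\[
A_i:=\cD(w_i)-\cD(w_i\wedge w_{i+1})\ge\cD(w_i\vee w_{i+1})-\cD(w_{i+1})\ge0 .
\]
Since $\beta_{j+1}-\beta_j=\log(a/r)$ with $r=r_{n+2j}$, we also have
\[
A_{2j}=\int_{\{r>a\}}\{r-a-a\log(r/a)\}\,\rmd\mu_{n+1}=\mu_{n+1}(H_a(r_{n+2j})).
\]

Fix $N$, and for $i\le N$ let $\underline w_i=w_i\wedge\dots\wedge w_N$ and $G_i=\cD(w_i)-\cD(\underline w_i)$. For $i<N$ apply \eqref{eq:submod} to $w_i\wedge w_{i+1}$ and $\underline w_{i+1}$. Their minimum is $\underline w_i$. Their maximum has the component shared by $w_i$ and $w_{i+1}$, so its value is at least $\cD(w_{i+1})$. Therefore
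\[
\cD(\underline w_i)+\cD(w_{i+1})\le\cD(w_i\wedge w_{i+1})+\cD(\underline w_{i+1}),
\]
which says that $A_i\le G_i-G_{i+1}$. As $G_N=0$, we get $\sum_{i<N}A_i\le G_0$.

Let $\psi\ge0$ be the second component of $w_0-\underline w_0$. A minimum of functions with oscillation at most $\omega$ has oscillation at most $\omega$, so $\osc(\psi)\le2\omega$. By convexity of $\cD$, and because $\mu_{n+1}(r_n-a)=1-a\le0$,
\[
G_0\le\mu_{n+1}((r_n-a)\psi)\le\mu_{n+1}\big((r_n-a)(\psi-\min\psi)\big)\le2\omega I_n(a).
\]
It remains to let $N\to\infty$.
\end{proof}

\begin{proposition}\label{prop:sup}
There is an absolute constant $C_0\ge1$ with the following property. If $\pi_0,\pi_1$ are $M$-spread and
\[
\Lambda=(1+\omega)(1+\log M)^2,
\]
then $\|\log r_n\|_\infty\le C_0\Lambda/n$ for all $n\ge C_0\Lambda$.
\end{proposition}

\begin{proof}
We begin with the level $a=1$. Fix $k\in\{1,2\}$, and let $b_i=I_{k+2i}(1)$ and $T_i=\sum_{j\ge i}b_j^2$. Since $H_1(s)=H_1(1+(s-1)_+)$, Jensen's inequality gives
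\[
\mu_{k+1}(H_1(r_{k+2i}))\ge H_1(1+b_i)\ge b_i^2/4.
\]
Lemma~\ref{lem:level} then yields $T_i\le8\omega b_i$, that is $T_i-T_{i+1}\ge T_i^2/(8\omega)^2$. Hence $1/T_{i+1}\ge1/T_i+(8\omega)^{-2}$ as long as $T_{i+1}>0$, and $ib_{2i}^2\le T_i\le(8\omega)^2/i$. So for every integer $\tau\ge1$,
\begin{equation}\label{eq:l1}
I_n(1)\le8\omega/\tau\qquad\text{for all }n\ge4\tau+2 .
\end{equation}

Let $J=1+\lceil\log_2M\rceil$, suppose that $\tau\ge8\omega J$, and set $\lambda=(1-4\omega/\tau)^{-1}$. Then $\lambda^J\le1+8\omega J/\tau$. For $a\ge1$ we have $H_a(s)\ge(4\omega/\tau)(s-\lambda a)_+$. Keeping the terms $1\le j\le\tau$ in Lemma~\ref{lem:level} therefore gives
\[
I_{n+2\tau}(\lambda a)\le I_n(a)/2 .
\]
We apply this $J$ times, starting from \eqref{eq:l1}. For $n\ge2+2\tau(J+2)$ we obtain $MI_n(\lambda^J)\le8\omega/\tau$, and then by \eqref{eq:r} and $q_{n+2}\le M$,
\[
1/r_{n+1}=B_{n+2}r_n\le\lambda^J+MI_n(\lambda^J)\le1+8\omega(J+1)/\tau .
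\]
The same upper bound holds for $r_{n+2}=B_{n+1}(1/r_{n+1})$. Thus $\|\log r_n\|_\infty\le8\omega(J+1)/\tau$ whenever $n\ge4+2\tau(J+2)$.

Given $n\ge C_0\Lambda$, choose $\tau=\lfloor(n-4)/(2J+4)\rfloor$. As $J\le2(1+\log M)$, for $C_0$ large enough we have $\tau\ge n/(12J)\ge1\vee8\omega J$, and the result follows.
\end{proof}

\subsection{Uniform bounds on the derivatives of the potentials}\label{sec:der}

We now perturb one marginal and differentiate. Differentiation with respect to the data was used for the Schr\"odinger system by \cite{cl} and \cite{ccl}, and for discrete Sinkhorn iterates by \cite{pv}.

Denote the fixed marginal by $\mu\in\mathscr P(\sU)$, the other one by $\nu\in\mathscr P(\sV)$, and its perturbation by $\hat\nu$. Here $(\sU,\sV)$ is $(\X,\Y)$ or $(\Y,\X)$. In this section we assume that
\begin{equation}\label{eq:delta}
\delta:=LM^{1/p}\,\W_p(\nu,\hat\nu)\le1/2,
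\end{equation}
where $M$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $M=\rme^{2\omega}$;
\item[(b)] $\sV$ is connected, and $\mu,\nu,\hat\nu$ give mass at least $\rme^4/M$ to every closed ball of radius $2/L$.
\end{itemize}
Let $\sigma=\hat\nu-\nu$ and $\nu_t=\nu+t\sigma$ for $t\in[0,1]$. In both cases $\mu$ and $\nu_t$ are $M$-spread. Let $\gamma$ be a $\W_p$-optimal coupling of $\nu$ and $\hat\nu$. Then
\begin{equation}\label{eq:far}
\gamma(Ld_\sV>1)\le\delta/M .
\end{equation}
Indeed this probability is at most $\delta^p/M$ for finite $p$, and is zero for $p=\infty$.

\begin{lemma}\label{lem:holder}
If $h$ is regular on $\sV$ and $\nu_t(h)=1$, then
\[
|\sigma(h)|\le\int Ld_\sV(v,v')\{h(v)+h(v')\}\,\rmd\gamma(v,v')\le4\delta .
\]
\end{lemma}

\begin{proof}
Call the integral $A$. The first inequality follows from \eqref{eq:reg}, and it gives $\nu(h)+\hat\nu(h)=2+(1-2t)\sigma(h)\le2+A$. Since $h\le M$, H\"older's inequality yields
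\[
A\le L\W_p(\nu,\hat\nu)(2M)^{1/p}(2+A)^{1-1/p}\le\delta(2+A).
\]
We conclude by \eqref{eq:delta}.
\end{proof}

From now on the objects of Section~\ref{sec:reg} refer to the marginals $\mu,\nu_t$, and all estimates are uniform in $t$. We write $\EE_n$ for expectation under $\PP^n$ and $\|\cdot\|_n$ for the norm of $\mathrm L^2(\PP^n)$. Let $\cK$ be the set of steps $k\ge1$ at which the perturbed marginal is fitted; these are all the odd steps or all the even steps. For $k\in\cK$, the marginals of $\PP^k$ are $r_k\mu$ and $\nu_t$. Under $\PP^k$, the operator $B_k$ is conditional expectation given $v\in\sV$, and $B_{k+1}$ is conditional expectation given $u\in\sU$.

By induction, $t\mapsto\varphi_n$ is continuously differentiable in $\rmc(\Z_n)$. Its derivative $\xi_n$ satisfies $\xi_0=0$ and, for $n\ge1$,
\begin{equation}\label{eq:xi}
\xi_n=\begin{cases}-B_n\xi_{n-1},&n\in\cK,\\ -B_n\xi_{n-1}-F_n,&n\notin\cK,\end{cases}
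\qquad F_n(u)=\int q_n(u,v)\,\rmd\sigma(v).
\end{equation}
Lemma~\ref{lem:holder} gives $\|F_n\|_\infty\le4\delta$ for $n\notin\cK$, and hence
\begin{equation}\label{eq:linear}
\|\xi_n\|_\infty\le4n\delta .
\end{equation}
Our aim is the following bound on $g_n=\partial_t\log q_n=\xi_n+\xi_{n-1}$.

\begin{theorem}\label{thm:score}
For all $n\ge1$ we have $\|g_n\|_n\le C\Lambda\delta$.
\end{theorem}

We first control the perturbation by a conditional variance. For $k\in\cK$ and $f\in\rmc(\sU)$ let $\cN_k(f)=\|f-B_kf\|_k$. This is the distance in $\mathrm L^2(\PP^k)$ from $f$ to the functions of $v$.

\begin{lemma}\label{lem:dual}
Let $k\in\cK$ and $\kappa\in\rmc(\sU\times\sV)$. Assume that $\int\kappa(u,v)\,\rmd\mu(u)$ does not depend on $v$ and that for all $u,v,v'$
\[
|\kappa(u,v)-\kappa(u,v')|\le\vartheta(v,v')\{q_k(u,v)+q_k(u,v')\}.
\]
Then $|\iint f\kappa\,\rmd\mu\,\rmd\sigma|\le C\delta\,\cN_k(f)$ for every $f\in\rmc(\sU)$.
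\end{lemma}

\begin{proof}
Define $R$ and $S\ge0$ on $\sV$ by
\[
R(v)=\int f(u)\kappa(u,v)\,\rmd\mu(u),\qquad S(v)^2=\min_{\lambda\in\mathbb R}\int(f(u)-\lambda)^2q_k(u,v)\,\rmd\mu(u).
\]
The function $S^2$ is regular and $\nu_t(S^2)=\cN_k(f)^2$. Hence $\nu_t(S)\le\cN_k(f)$ and, by \eqref{eq:spread}, $S\le\sqrt M\cN_k(f)$. The difference $R(v)-R(v')$ is unchanged if we subtract the constant $B_kf(v)$ from $f$. By the Cauchy--Schwarz inequality and the regularity of $q_k$, its modulus is thus at most $\vartheta(v,v')(1+\rme^{\varrho(v,v')})S(v)$. By symmetry,
\begin{equation}\label{eq:R}
|R(v)-R(v')|\le2\vartheta(v,v')\,\rme^{\varrho(v,v')}\,\underline S(v,v'),\qquad\underline S(v,v')=S(v)\wedge S(v').
\end{equation}

We bound $|\sigma(R)|\le\int|R(v)-R(v')|\,\rmd\gamma$ by splitting the integral in two. Since $\underline S\le(1-t)S(v)+tS(v')$, we have $\gamma(\underline S)\le\cN_k(f)$. By \eqref{eq:R} and H\"older's inequality, the pairs with $Ld_\sV\le1$ contribute at most
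\[
2\rme\,L\W_p(\nu,\hat\nu)\,\|\underline S\|_\infty^{1/p}\,\gamma(\underline S)^{1-1/p}\le2\rme\,\delta\,\cN_k(f).
\]
For the other pairs it suffices, by \eqref{eq:far}, to show that $\osc(R)\le CM\cN_k(f)$.

In case (a) this follows from \eqref{eq:R}, as $\rme^\varrho\le\sqrt M$. In case (b), connectedness allows us to join any two points by a chain $v_0,\dots,v_N$ with steps of length at most $4/L$. Choose $N$ minimal. The balls $\bar{\mathrm B}(v_i,2/L)$ and $\bar{\mathrm B}(v_j,2/L)$ are then disjoint for $|i-j|\ge2$, so no point lies in more than two of them. Each has $\nu_t$-mass at least $\rme^4/M$, and $S(v_i)\le\rme^2S$ on the $i$-th ball. Therefore
\[
|R(v_0)-R(v_N)|\le2\rme^4\sum_iS(v_i)\le2\rme^2M\sum_i\int_{\bar{\mathrm B}(v_i,2/L)}S\,\rmd\nu_t\le4\rme^2M\cN_k(f).\qedhere
\]
\end{proof}

Set $k_0=10C_0\Lambda$ and $\epsilon_k=C_0\Lambda/k$. For $k\in\cK$ with $k\ge k_0$ we use the abbreviations
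\[
s=1/r_k\in\rmc(\sU),\qquad \bar s=B_ks=r_{k+1}\in\rmc(\sV),\qquad \eta=\EE_k[g_k|u].
\]
By Proposition~\ref{prop:sup}, $|\log s|$ and $|\log\bar s|$ are at most $\epsilon_k\le1/10$. We have $q_{k+1}=sq_k$ and $q_{k+2}=q_ks/\bar s$, and \eqref{eq:xi} becomes
\begin{equation}\label{eq:step}
g_k=\xi_{k-1}-B_k\xi_{k-1},\qquad\xi_{k+1}=\xi_{k-1}-\eta-F_{k+1}.
\end{equation}

\begin{lemma}\label{lem:slow}
For $k\in\cK$ with $k\ge k_0$ and $f\in\rmc(\sU)$, we have $\cN_{k+2}(f)\le\rme^{\epsilon_k}\cN_k(f)$ and
\[
|\sigma(B_kf)|\le C\delta\,\cN_k(f),\qquad|\sigma(B_{k+2}f-B_kf)|\le C\epsilon_k\delta\,\cN_k(f).
\]
\end{lemma}

\begin{proof}
The first bound follows from $q_{k+2}\le\rme^{2\epsilon_k}q_k$, and the second is Lemma~\ref{lem:dual} with $\kappa=q_k$. For the third, $\bar s-1=B_k(s-1)$ and \eqref{eq:reg} give $|\bar s(v)-\bar s(v')|\le C\epsilon_k\vartheta(v,v')$. Also $|s/\bar s-1|\le C\epsilon_k$. Hence $q_{k+2}-q_k=q_k(s/\bar s-1)$, whose $\mu$-integral is zero, satisfies the hypothesis of Lemma~\ref{lem:dual} after division by $C\epsilon_k$.
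\end{proof}

The next lemma bounds $g_k$ on average over time.

\begin{lemma}\label{lem:average}
For $n\ge k_0$ we have $\sum_{k\in\cK\cap[k_0,n]}\|g_k\|_k^2\le C\Lambda n\delta^2$.
\end{lemma}

\begin{proof}
Fix $k\in\cK$ with $k\ge k_0$, and write $\xi=\xi_{k-1}$, $g=g_k$, $F=F_{k+1}$ and $b_k=\|(s-\bar s)\xi\|_k$. By \eqref{eq:step},
\[
\mu(\xi_{k+1}^2)-\mu(\xi_{k-1}^2)=-2\mu(\xi\eta)-2\mu(\xi F)+\mu((\eta+F)^2).
\]
Decompose $s\xi=\bar sB_k\xi+\bar sg+(s-\bar s)\xi$. The first term is a function of $v$, and so is orthogonal to $g$ in $\mathrm L^2(\PP^k)$. Using Lemma~\ref{lem:slow} in the second line, we get
\begin{align*}
\mu(\xi\eta)&=\EE_k[s\xi g]\ge\rme^{-1/10}\|g\|_k^2-b_k\|g\|_k,\\
|\mu(\xi F)|&=|\sigma(B_k(s\xi))|\le C\delta\,\cN_k(s\xi)\le C\delta(\|g\|_k+b_k),\\
\mu((\eta+F)^2)&\le\tfrac54\EE_k[s\eta^2]+5\|F\|_\infty^2\le\tfrac54\rme^{1/10}\|g\|_k^2+80\delta^2 .
\end{align*}
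Since $2\rme^{-1/10}-\frac54\rme^{1/10}>\frac25$, Young's inequality gives
\begin{equation}\label{eq:energy}
\tfrac14\|g_k\|_k^2\le\mu(\xi_{k-1}^2)-\mu(\xi_{k+1}^2)+C(b_k^2+\delta^2).
\end{equation}

Let $\chi_k=\mu(1/r_k)-1=\mu(r_k+1/r_k-2)$, so that $0\le\chi_k\le C\Lambda^2/k^2$. By \eqref{eq:mono} with $\Phi(x)=1/x$,
\[
\|s-\bar s\|_k^2=\mu(1/r_k)-\nu_t(r_{k+1}^2)\le\chi_k-\chi_{k+2}.
\]
With \eqref{eq:linear}, this gives $b_k^2\le16\delta^2k^2(\chi_k-\chi_{k+2})$. Let $k_1\le k_0+2$ be the first element of $\cK\cap[k_0,\infty)$. Summing by parts over $k\in\cK\cap[k_0,n]$, and using $k_0\ge\Lambda$, we find
\[
\sum_kk^2(\chi_k-\chi_{k+2})\le k_1^2\chi_{k_1}+4\sum_kk\chi_k\le C\Lambda n .
\]
Finally, $\mu(\xi_{k_1-1}^2)\le C\Lambda^2\delta^2\le C\Lambda n\delta^2$ by \eqref{eq:linear}. Summing \eqref{eq:energy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
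We pass from time averages to single times by means of an almost decreasing energy. For $k\in\cK$ with $k\ge k_0$ define
\[
\cJ_k(f)=\cN_k(f)^2+2\sigma(B_kf)+C_1\delta^2 .
\]
By Lemma~\ref{lem:slow}, we can fix the absolute constant $C_1$ so that
\begin{equation}\label{eq:equiv}
\tfrac12\cN_k(f)^2+\delta^2\le\cJ_k(f)\le C\{\cN_k(f)^2+\delta^2\}.
\end{equation}
The same lemma then gives $\cJ_{k+2}(f)\le(1+C\epsilon_k)\cJ_k(f)$.

Let $\zeta=\eta+F_{k+1}$, which is a function of $u$. We have $\EE_k[g_k\zeta]=\EE_k[\eta\zeta]$ and $\sigma(B_k\zeta)=\mu(r_kF_{k+1}\zeta)=\EE_k[F_{k+1}\zeta]$. As $\xi_{k+1}=\xi_{k-1}-\zeta$, expanding the square yields
\[
\cJ_k(\xi_{k+1})=\cJ_k(\xi_{k-1})-2\|\zeta\|_k^2+\cN_k(\zeta)^2\le\cJ_k(\xi_{k-1}).
\]
Thus $E_k=\cJ_k(\xi_{k-1})$ satisfies $E_{k+2}\le(1+C\Lambda/k)E_k$.

Let $n\in\cK$ with $n\ge2k_0$. The set $\cK\cap[n-n/(2\Lambda),n]$ has at least $n/(4\Lambda)$ elements. Each of its elements $k$ satisfies $k\ge n/2\ge k_0$, and
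\[
E_n\le(1+C\Lambda/n)^{n/(4\Lambda)}E_k\le CE_k .
\]
We average over these $k$. Since $\cN_k(\xi_{k-1})=\|g_k\|_k$, \eqref{eq:equiv} and Lemma~\ref{lem:average} give
\[
\|g_n\|_n^2\le2E_n\le\frac{C\Lambda}{n}\sum_{k\in\cK\cap[k_0,n]}(\|g_k\|_k^2+\delta^2)\le C\Lambda^2\delta^2 .
\]
For the same $n$ we have $g_{n+1}=g_n-\EE_n[g_n|u]-F_{n+1}$ and $q_{n+1}\le2q_n$, so $\|g_{n+1}\|_{n+1}\le\sqrt2(\|g_n\|_n+4\delta)$. This covers all indices from $2k_0+1$ onwards. For $n\le2k_0+1$, \eqref{eq:linear} gives $\|g_n\|_\infty\le8n\delta\le C\Lambda\delta$.
\end{proof}

\subsection{From derivatives to Wasserstein bounds}\label{sec:metric}

\begin{proposition}\label{prop:one}
Under the assumptions of Section~\ref{sec:der}, for every $n\in\mathbb N$ the $n$-th iterates with marginals $\mu,\nu$ and $\mu,\hat\nu$ are at $\W_1$-distance at most $C(1+LD)\Lambda M^{1/p}\W_p(\nu,\hat\nu)$.
\end{proposition}

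\begin{proof}
Let $G$ be $1$-Lipschitz on $\sU\times\sV$ and fix $t$. Subtracting a constant from $G$ does not change $\partial_t\EE_n[G]$. We may therefore assume that $\EE_n[G]=0$ at this value of $t$, and then $|G|\le D$. We have
\[
\partial_t\EE_n[G]=\EE_n[G\,\partial_t\log q_n]+\iint Gq_n\,\rmd\mu\,\rmd\sigma .
\]
For $n=0$ the first term vanishes, because $\partial_t\log q_0$ is constant. For $n\ge1$ its modulus is at most $CD\Lambda\delta$ by Theorem~\ref{thm:score}. Next, by \eqref{eq:reg},
\[
|(Gq_n)(u,v)-(Gq_n)(u,v')|\le(1+LD)\,d_\sV(v,v')\{q_n(u,v)+q_n(u,v')\}.
\]
Lemma~\ref{lem:holder} with $h=\int q_n\,\rmd\mu$ then bounds the second term by $4(1+LD)\delta/L$. We integrate over $t$ and conclude by Kantorovich--Rubinstein duality.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:poly}]
Take $M=\rme^{2\omega}$ for Theorem~\ref{thm:general} and $M=2\rme^4/m$ for Theorem~\ref{thm:poly}. In both cases it suffices to prove that
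\[
\W_1(\PP^n,\hat\PP^n)\le C(1+LD)\Lambda M^{1/p}\Delta_p .
\]
If $LM^{1/p}\Delta_p>1/2$, this follows from $\W_1(\PP^n,\hat\PP^n)\le D$. Otherwise \eqref{eq:delta}, and hence \eqref{eq:far}, holds for both perturbations. For Theorem~\ref{thm:general} we are in case (a). For Theorem~\ref{thm:poly}, \eqref{eq:far} gives
\[
\hat\pi_i(\bar{\mathrm B}(z,2/L))\ge\pi_i(\bar{\mathrm B}(z,1/L))-1/M\ge m/2=\rme^4/M,
\]
so we are in case (b). We apply Proposition~\ref{prop:one} twice, passing from $(\pi_0,\pi_1)$ to $(\hat\pi_0,\pi_1)$ and then to $(\hat\pi_0,\hat\pi_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
In a convex body $\Z$, a ball of radius $r\le\mathfrak d_\Z$ contains a copy of $\Z$ scaled by $r/\mathfrak d_\Z$. Hence Theorem~\ref{thm:poly} applies with $m$ of order $\eps^d$, while $L$ and $\omega$ are of order $1/\eps$. This proves the first bound. By \citet[Theorem 1]{fg}, for a compactly supported measure on $\mathbb R^d$ and $1\le p<d/2$, we have $\EE[\W_p(\pi_i,\hat\pi_i)^p]=O(N^{-p/d})$. Taking $p=d/3$ gives the second bound.
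\end{proof}

\subsection{Optimality of the exponent}\label{sec:lower}

At the first step we have $q_1\le\rme^\omega$, so the exponent $2\omega$ can only arise from several steps together. In the example below we move an atom of mass about $\rme^{-2\omega}$. The effect is relayed through atoms $y_1,y_2,y_3,y_4$ of increasing mass, and reaches a mass of order one at the eighth step.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Let $b=70$, so that $\omega\ge60b$, and let
\[
\X=\{x_0,x_2,x_3,x_4,z_1^0,z_1^1,z_2,z_3,z_4\},\qquad\Y=\{y_0,\dots,y_4\}.
\]
Distinct points are at distance $1$, except that $d_\X(z_1^0,z_1^1)=3b/L$. Put
\[
(\ell_0,\ell_1,\ell_2,\ell_3,\ell_4)=(0,\ \omega-2b,\ \omega/2,\ \omega/5,\ 0).
\]
These numbers satisfy
\begin{equation}\label{eq:ell}
\ell_j\le\omega/j,\qquad\ell_{j-1}-\ell_j\le\omega/j-2b\qquad(j=2,3,4).
\end{equation}
Set $\ell(y_j)=\ell_j$. The table gives $\ell$ on $\X$ and the exceptional values of $c$, for $\theta\in\{0,1\}$ and $j\in\{2,3,4\}$. All other values of $c$ equal $\omega$.
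\[
\begin{array}{c|c|l}
x&\ell(x)&\text{exceptional costs}\\\hline
x_0&0&c(x_0,y_0)=0\\
z_1^\theta&2\omega-3b&c(z_1^\theta,y_1)=3\theta b\\
z_j&\ell_j+\omega/j&c(z_j,y_j)=0\\
x_j&\ell_{j-1}+b&c(x_j,y_0)=0,\quad c(x_j,y_{j-1})=\omega-b-\ell_{j-1},\\
&&c(x_j,y_j)=\omega-2b-\ell_{j-1}
\end{array}
\]
Then $\min c=0$, $\max c=\omega$, $\Lip(c)=L$ and $D=2$. Let $\pi_1=\hat\pi_1$ be proportional to $\rme^{-\ell}$ on $\Y$. Let $\pi_0^\theta$ be proportional to $\rme^{-\ell}$ on $\X^\theta=\X\setminus\{z_1^{1-\theta}\}$, and take $\pi_0=\pi_0^0$, $\hat\pi_0=\pi_0^1$. All normalising constants lie in $[1,8]$, and
\begin{equation}\label{eq:small}
0<\Delta_p\le(3b/L)\,\rme^{-(2\omega-3b)/p}.
\end{equation}

\emph{Reduction to minima.} Fix $\theta$. Define $\beta_0=0$ and
\[
\alpha_i(x)=\min_{y\in\Y}\{c(x,y)+\ell(y)-\beta_i(y)\},\qquad\beta_{i+1}(y)=\min_{x\in\X^\theta}\{c(x,y)+\ell(x)-\alpha_i(x)\}.
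\]
Each sum defining $\varphi_n$ has at most eight terms and a normalising constant in $[1,8]$. By induction, on $\X^\theta$ and $\Y$ respectively,
\begin{equation}\label{eq:trop}
|\varphi_{2i+1}-\alpha_i|\le(2i+1)\log8,\qquad|\varphi_{2i}-\beta_i|\le2i\log8 .
\end{equation}
For all $i$ we have
\[
0\le\beta_i\le\omega,\qquad\beta_i(y_0)=0,\qquad\alpha_i\le\ell,\qquad\alpha_i(x_0)=0 .
\]
Indeed, the statements on $\beta_i$ imply those on $\alpha_i$: use $y_j$ in the minimum for $z_j$, $j\ge2$, and $y_0$ for the other points, and note that all terms for $x_0$ are non-negative. The statements on $\alpha_i$ imply those on $\beta_{i+1}$, using $x_0$ for the upper bounds. In particular, a pair of cost $\omega$ contributes a term at least $0$ to $\alpha_i$ and at least $\omega$ to $\beta_{i+1}$.

\emph{Propagation.} We claim that for $0\le i\le4$
\begin{equation}\label{eq:claim}
\beta_i(y_j)=i\omega/j\quad(i<j\le4),\qquad\beta_i(y_i)=\omega-(1-\theta)b\quad\text{if }i\ge1 .
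\end{equation}
This is clear for $i=0$. Assume it for some $i\le3$, and let $\max(2,i+1)\le j\le4$. Then
\[
\alpha_i(z_j)=\ell_j-i\omega/j .
\]
Indeed, for $i\ge1$ this term is non-positive by \eqref{eq:ell}, and for $i=0$ the other terms are at least $\omega$. In $\alpha_i(x_j)$, the term of $y_0$ is $0$. The term of $y_j$ is at least $\omega-(i+1)\omega/j\ge0$ by \eqref{eq:ell}. The term of $y_{j-1}$ is $\omega-b-\beta_i(y_{j-1})$, which equals $-\theta b$ if $j=i+1$ and is at least $\omega/3-b>0$ otherwise. Hence
\[
\alpha_i(x_j)=-\theta b\quad\text{if }j=i+1,\qquad\alpha_i(x_j)=0\quad\text{if }j>i+1 .
\]
Now consider $\beta_{i+1}(y_j)$ for $j\ge i+1$. If $j\le3$, the term of $x_{j+1}$ equals $\omega$. For $j\ge2$ the remaining exceptional terms are those of $z_j$ and $x_j$, so
\[
\beta_{i+1}(y_j)=\min\{(i+1)\omega/j,\ \omega-b-\alpha_i(x_j)\}.
\]
This equals $\omega-(1-\theta)b$ if $j=i+1$. It equals $(i+1)\omega/j$ if $j>i+1$, since $3\omega/4\le\omega-b$. In the remaining case $i=0$, $j=1$, we have $\alpha_0(z_1^\theta)=\omega-2(1-\theta)b$. The term of $z_1^\theta$ then gives $\beta_1(y_1)=\omega-(1-\theta)b$. This proves \eqref{eq:claim}.

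\emph{Conclusion.} We have shown that $\alpha_3(x_0)+\beta_4(y_4)-c(x_0,y_4)=-(1-\theta)b$. As $\ell(x_0)=\ell(y_4)=0$, \eqref{eq:trop} yields
\[
\hat\PP^8(\{(x_0,y_4)\})\ge8^{-17},\qquad\PP^8(\{(x_0,y_4)\})\le8^{15}\rme^{-70}\le8^{-18}.
\]
The indicator of $(x_0,y_4)$ is $1$-Lipschitz, so $\W_1(\PP^8,\hat\PP^8)\ge8^{-18}$. Together with \eqref{eq:small} and $1+LD\le3L$, this proves the theorem.
\end{proof}

\end{document}
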